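# Extremes of self-normed two-sample empirical moment generating function processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_n$ be the maximum, over the whole parameter space, of the studentised difference between the empirical moment generating functions of a case sample and a control sample of comparable sizes. We show that the permutation distribution of $M_n^2/2$, once centred, has a standard Gumbel limit in two settings. On the line this holds for every sequence of data sets along which the maximum diverges. In any fixed dimension it holds for samples from every density comparable to a log-concave one, provided that cases are at least as numerous as controls. Under the same assumptions the second result extends to standardised scans over half-spaces, balls, ellipsoids or boxes containing at most a fixed fraction of the data. The proof identifies the limit by resampling a few labels, and uses no approximating Gaussian process. The centring is not obtained in closed form, but one random relabelling is enough to eliminate it.

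**Keywords:** Empirical moment generating function, Gumbel distribution, permutation test, exponential tilt mixture, log-concavity, scan statistic.

**AMS 2020 subject classifications:** 62E20, 60G70, 62G10.

## 1 Introduction

Let $Z_1,\dots,Z_n\in\mathbb R^d$ be the pooled observations from two samples, with labels $y_i=1$ for the $np$ cases and $y_i=0$ for the controls. Throughout, $p_0\le p\le 1-p_0$ for a fixed $p_0>0$. Put $\varepsilon_i=(y_i-p)/\{p(1-p)\}^{1/2}$. For a weight function $w$ that is not constant on the data and has sample mean $\bar w$, define

$$S_n(w)=\frac{\sum_i\varepsilon_i\,[w(Z_i)-\bar w]}{\{\sum_i[w(Z_i)-\bar w]^2\}^{1/2}} .$$

With $w_\theta(z)=e^{\theta\cdot z}$ this is the studentised difference between the two empirical moment generating functions (emgfs). Our subject is

$$M_n=\sup_{\theta\in\mathbb R^d\setminus\{0\}}S_n(w_\theta). \tag{1}$$

Suppose that the controls have an unknown distribution $F$ and the cases have distribution $(1-\pi)F+\pi F_\theta$, where $dF_\theta\propto w_\theta\,dF$. This is the exponential tilt mixture model; see Qin & Liang (2011). Then $M_n$ is the maximal score statistic for $\pi=0$. Under that hypothesis, given the pooled data, all arrangements of the labels are equally likely. We write $P_*$ for this permutation distribution.

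For one sample from a *known* $F$ on the line, the corresponding maximum was treated by Bickel & Chernoff (1993) in the normal case. Liu & Shao (2004) treated the normal likelihood ratio; Brazzale & Mameli (2022) survey related work. Stewart & Robinson (2004) obtained a Gumbel limit for more general $F$ by approximating the process with a locally stationary Gaussian one. They verified their conditions separately for the normal, Poisson and gamma distributions.

That route is closed in higher dimensions. For standard normal data, the term $n^{-1/2}\exp(\theta\cdot Z_i-|\theta|^2)$ contributed by the largest observation reaches order $(\log n)^{(d-2)/4}$, which does not vanish when $d\ge2$. Self-norming as in (1) bounds each term and needs no knowledge of $F$. The process still depends on only a few observations when $|\theta|$ is large, however, and for general $F$ it has no stationary structure.

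Let $\alpha_n$ be the $e^{-1}$-quantile of $M_n^2/2$ under $P_*$. We prove that

$$\sup_x\left|P_*\{M_n^2/2-\alpha_n\le x\}-\exp(-e^{-x})\right|\to0 . \tag{2}$$

For $d=1$ the only requirement on the data is that the maximum diverges (Theorem 4.1). For general $d$, (2) holds in probability whenever $F$ has a density comparable to a log-concave one and $p\ge1/2$ (Theorem 4.2). The parameter is unrestricted. The same theorem covers the normal distribution, where $\alpha_n$ has order $\log\log n$, and the uniform distribution on a ball with $d\ge2$, where it has order $\log n$.

Two consequences seem worth noting. The first is a pivot for the homogeneity test, based on any fixed number of relabellings (Corollary 4.3).

The second concerns scan statistics, because the multivariate proof applies to other log-concave weights (Theorem 5.1). Gumbel limits for multiscale scans of Gaussian noise over intervals, cubes and rectangles are due to Siegmund & Venkatraman (1995), Kabluchko (2011) and Sharpnack & Arias-Castro (2016). The closest result for non-Gaussian summands is that of Kabluchko & Wang (2014), for intervals of integers. Detection thresholds for permutation scans appear in Walther (2010) and Arias-Castro *et al.* (2018). Abrams *et al.* (2010) recommend, on the basis of simulations, fitting a Gumbel law to replicates of the likelihood ratio scan. We know of no earlier limit law for (1), or for scans over general convex windows with a random design and no lower bound on window size.

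The main tool is a Gumbel theorem for maxima of weighted sums under a condition in the spirit of Berman (1964). To find the shape of the limit we perturb the noise slightly without changing its distribution. Biskup & Louidor (2016) used this idea for the Gaussian free field. Here the perturbation is discrete, and we exploit its reversibility, as with the exchangeable pairs of Stein (1986). The declumping step follows Arratia *et al.* (1989). On the line the condition comes from total positivity (Karlin, 1968). In higher dimensions it comes from a covering argument that plays the role of the cap coverings of Bárány & Larman (1988).

Section 2 states the theorem on weighted sums, and section 3 transfers it to permutation distributions. The main results are in section 4. Section 5 treats general weights, section 6 gives examples, and section 7 contains the proofs.

## 2 Some preliminaries on weighted sums

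All objects may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$.

In this section the $y_i$ are *independent* Bernoulli($p$) variables. Let $\mathscr T$ be a family of $N\to\infty$ unit vectors in $\mathbb R^n$, with repetitions allowed. Write

$$L=\log N,\qquad X_a=\langle a,\varepsilon\rangle,\qquad \omega(a,a')=\sum_i\min\{1,L|a_ia_i'|\}.$$

Call $a$ *flat* if $\max_i|a_i|\le L^{-2}$.

**Condition A.** *At least $NL^{-C}$ members of the family are flat.*

**Condition B.** *For each $b>0$ there is a graph on the family, with every vertex adjacent to itself and all degrees at most $L^{C(b)}$, such that*

$$\sum_{a,a'\text{ not adjacent}}\left(e^{b\,\omega(a,a')}-1\right)\le N^2L^{-b}.$$

**Condition C.** *Either all members are flat, or $p\ge1/2$ and all members have non-negative entries.*

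**Theorem 2.1.** *Under conditions A, B and C there are constants $\alpha=L+O(\log L)$ such that, for each real $x$,*

$$P\left\{\max_{a\in\mathscr T}X_a\le(2\alpha+2x)^{1/2}\right\}\to\exp(-e^{-x}).$$

Correlations between adjacent vectors are unrestricted and may be arbitrarily close to one. The vectors responsible for the maximum need not be flat, and their tail probabilities need not be asymptotic to normal ones.

## 3 Passing to the permutation distribution

Let $\mathscr A$ be a set of unit vectors in $\mathbb R^n$. For $a\in\mathscr A$ put $\bar a=n^{-1/2}\sum_ia_i$. Let $a^\circ$ be the vector obtained by centring the entries of $a$ and rescaling to unit length. If $a$ is proportional to $(w(Z_i))_{i\le n}$ with a positive factor, then

$$S_n(w)=\langle a^\circ,\varepsilon\rangle=(1-\bar a^2)^{-1/2}\langle a,\varepsilon\rangle,$$

because $\sum_i\varepsilon_i=0$ under $P_*$. Let $K_n$ be the least number of balls of radius $1/2$ that cover $\{a^\circ\mid a\in\mathscr A\}$.

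**Condition D.** *The set $\mathscr A$ is a union of $N\to\infty$ cells $\mathscr A_j$, and there are vectors $e_j$ with $|a|\le e_j$ coordinatewise for $a\in\mathscr A_j$. With $L=\log N$:*

1. *each cell is covered by $(L/\delta)^C$ balls of radius $\delta$, for $0<\delta<1$;*
2. *the family $e_1,\dots,e_N$ satisfies condition B;*
3. *$\bar a^2\le1-c$ on $\mathscr A$, and $\sum_i|a_i|\le n^{1/2}L^{-3}$ throughout all but $L^C$ cells.*

**Condition E.** *One of the following holds:*

1. *all but $L^C$ cells are non-empty and contain only vectors with $\max_i|a_i|\le L^{-3}$;*
2. *$p\ge1/2$, all entries are non-negative, and at least $NL^{-C}$ cells contain a vector with $\max_ia_i\le L^{-3}$.*

**Theorem 3.1.** *Under conditions D and E, (2) holds for $M_n=\sup_{a\in\mathscr A}\langle a^\circ,\varepsilon\rangle$. Both $\alpha_n$ and $\log K_n$ equal $L+O(\log L)$.*

*Proof.* Permuted labels are negatively associated (Joag-Dev & Proschan, 1983). Hence $E_*\exp\langle t,\varepsilon\rangle$ is at most its value for independent labels whenever the entries of $t$ have one sign. Splitting a general $t$ by sign and using the Cauchy–Schwarz inequality gives

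$$E_*\exp\langle t,\varepsilon\rangle\le\exp(C\|t\|^2). \tag{3}$$

Dudley's entropy bound therefore applies. It shows that the supremum over the $L^{O(1)}$ exceptional cells in D3 and E1 is $O_p((\log L)^{1/2})$.

In each remaining cell take an $L^{-3}$-net of size $L^{O(1)}$, including the vector from E2 if there is one. Let $\mathscr T$ be the resulting family. Then $\log|\mathscr T|=L+O(\log L)$, and $\mathscr T$ satisfies conditions A, B and C. For B, join two vectors when their cells are adjacent in the graph for a larger value of $b$. By the entropy bound and D3, the supremum over the remaining cells is $\max_{\mathscr T}\langle a,\varepsilon\rangle+O_p(L^{-2})$.

Now order the indices uniformly at random. Let $y$ mark the first $np$ of them and $y'$ the first $J$, where $J$ is an independent Binomial$(n,p)$ variable. Then $y$ has the permutation distribution and $y'$ has independent entries. Given $J$ and either one of $y,y'$, each index has probability at most $C|J-np|/n$ of being one where they differ.

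Apply this to the vector $a\in\mathscr T$ that maximises the sum for $y$, and then to the one for $y'$. In both cases

$$E|\langle a,\varepsilon-\varepsilon'\rangle|\le Cn^{-1/2}\max_{a\in\mathscr T}\sum_i|a_i|\le CL^{-3}.$$

The two maxima thus differ by $O_p(L^{-3})$. All errors are $o_p(L^{-1/2})$, so Theorem 2.1 gives (2) and the estimate of $\alpha_n$.

The map $a\mapsto a^\circ$ is Lipschitz on $\mathscr A$, so $K_n\le NL^C$. Conversely, Lemma 7.2(1) below yields $NL^{-C}$ flat members of $\mathscr T$ with pairwise inner products less than $1/4$. Their images are more than distance 1 apart, so $K_n\ge NL^{-C}$. □

## 4 Main results

Here $M_n$ is given by (1), and $K_n$ is computed from the weights $w_\theta$, $\theta\ne0$.

**Theorem 4.1.** *Let $d=1$. For each $n$ let $Z_1,\dots,Z_n$ be any real numbers, not all equal. If $K_n\to\infty$, then (2) holds and*

$$\alpha_n=\log K_n+O(\log\log K_n).$$

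*If $K_n$ is bounded, then $M_n$ is bounded in $P_*$-probability.*

Say that a density $f$ is *comparable to a log-concave density* if $cf_0\le f\le Cf_0$ for some log-concave density $f_0$. This includes every density that is supported on a convex body and bounded away from zero and infinity there.

**Theorem 4.2.** *Let the $Z_i$ be independent with a fixed density on $\mathbb R^d$ that is comparable to a log-concave density. Let $1/2\le p\le1-p_0$. Then $K_n\to\infty$ in probability, (2) holds in probability, and*

$$\alpha_n=\log K_n+O_p(\log\log K_n).$$

**Corollary 4.3.** *Suppose that the null hypothesis holds. Assume either the hypotheses of Theorem 4.2, or that $d=1$ and $K_n\to\infty$ in probability. Put $T_0=M_n^2/2$. For a fixed $B\ge1$, let $T_1,\dots,T_B$ be its values after independent random relabellings. Then*

$$1-\left(1+\frac{e^{-T_0}}{e^{-T_1}+\dots+e^{-T_B}}\right)^{-B}$$

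*converges in distribution to the uniform law on $(0,1)$. In particular $T_0-T_1$ is asymptotically standard logistic.*

*Proof.* Given the pooled data, $T_0,\dots,T_B$ are independent with the same law. By (2), the variables $\exp(\alpha_n-T_k)$ converge jointly to independent standard exponentials $\xi_k$. Finally $P\{\xi_0/(\xi_1+\dots+\xi_B)\le x\}=1-(1+x)^{-B}$. □

**Remarks.** We obtain no rate of convergence, and we leave open the case $d\ge2$, $p<1/2$. In that case the summands are skewed to the right. For interval scans with such summands Kabluchko & Wang (2014) find a limit on a different scale, so the restriction is natural.

Some assumption on $F$ is also to be expected in higher dimensions. For data on two skew lines in $\mathbb R^3$, the two tilts and the relative weight of the lines vary freely. The squared maximum of the uncentred sums is then the sum of two squared maxima, whenever both maxima are positive.

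## 5 Sufficient conditions for general weights

**Condition F.** *The class of weights is $\mathscr W=\{t\,\varphi\circ h\mid t>0,\ h\in\mathscr H\}$, where:*

1. *$\varphi:\mathbb R\to[0,\infty)$ is non-increasing, left-continuous, log-concave, and positive in a neighbourhood of $0$;*
2. *$\mathscr H$ is a class of finite convex functions on $\mathbb R^d$, closed under multiplication by positive constants and continuously parametrised by a Borel subset of a Euclidean space;*
3. *$\mathscr W$ is a Vapnik–Chervonenkis (VC) subgraph class;*
4. *$\inf\{(Fw)^2/Fw^2\mid w\in\mathscr W,\ 0<Fw^2<\infty\}=0$, where $Fg=\int g\,dF$.*

The last requirement says that the weights can concentrate on sets of small probability.

**Theorem 5.1.** *Let the data and $p$ be as in Theorem 4.2, and let the fixed class $\mathscr W$ satisfy condition F. Fix $0<\gamma<1$. Define $M_n$ and $K_n$ using those $w\in\mathscr W$ for which*

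$$0<\Big\{\sum_iw(Z_i)\Big\}^2\le\gamma n\sum_iw(Z_i)^2. \tag{4}$$

*Then all the conclusions of Theorem 4.2 hold.*

For an indicator weight, (4) says that the window contains between 1 and $\gamma n$ observations.

## 6 Examples

### 6.1 Samples on the line

Take an independent sample from $F$ and write $m(\theta)=Fw_\theta$. Suppose that $m(\theta)^2/m(2\theta)$ can be made arbitrarily small with $m(2\theta)$ finite. The corresponding normed weights tend weakly to zero in $L^2(F)$, so arbitrarily many of them are nearly orthogonal to each other and to the constants. By the strong law $K_n\to\infty$ almost surely, and Theorem 4.1 applies.

The supposition holds if $m$ is finite on $[0,\infty)$ and $F$ has no atom at the upper end of its support. Indeed

$$m(\theta)\le e^{\theta x}+\{m(2\theta)[1-F(x)]\}^{1/2},$$

so the upper limit of the ratio as $\theta\to\infty$ is at most $1-F(x)$ whenever $F(x)<1$. It also holds if $m$ tends to infinity at a finite positive endpoint of its domain. The same statements apply to the lower tail.

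This covers the normal, Poisson and gamma distributions, and also the lognormal and Pareto distributions. It covers every log-concave density too. An integrable tilt of such a density has exponential moments, so the domain of $m$ is open.

### 6.2 Multivariate normal

For non-singular normal data in $\mathbb R^d$ and $p\ge1/2$, Theorem 4.2 holds with

$$\alpha_n=\tfrac d2\log\log n+O_p(\log\log\log n). \tag{5}$$

### 6.3 Uniform on a ball

For the uniform distribution on a ball, with $d\ge2$ and $p\ge1/2$, it holds with

$$\alpha_n=\tfrac{d-1}{d+1}\log n+O_p(\log\log n). \tag{6}$$

Both expansions are proved in subsection 7.5.

### 6.4 Scans and splits

Take $\varphi(x)=1\{x\le1\}$. Affine functions $h$ give all half-spaces, so $M_n$ measures the best oblique split of the labelled data. Convex quadratics give balls or ellipsoids, and $h(z)=\max_k|z_k-m_k|/s_k$ gives boxes.

The choice $\varphi(x)=(1-x)_+$ with affine $h$ gives ramp functions. The choice $\varphi(x)=e^{-x}$ with convex quadratic $h$ gives Gaussian kernels of every location and shape. Each of these is a VC class containing weights that concentrate on sets of small probability, so Theorem 5.1 applies.

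## 7 Proofs

### 7.1 Proof of Theorem 2.1

Put $u=(2L)^{1/2}$ and $\kappa=L^{-1/10}$. A sequence of levels $v>0$ is *critical* if $v^2/2=L+O(\log L)$. A quantity is *negligible* if it is $O(L^{-b})$ for every $b$.

Let $\psi(t)=\log Ee^{t\varepsilon_1}$. Its second and third derivatives are bounded. For $t\ge0$ it differs from a linear function of $t$ by at most $\log(1/p_0)$. Hence

$$\psi(s+t)-\psi(s)-\psi(t)\le C|st|,\quad\text{and this is at most }C\min\{1,st\}\text{ if }s,t\ge0. \tag{7}$$

Suppose that $p\ge1/2$, and put $x=\frac12\log\{p/(1-p)\}\ge0$ and $\sigma^2=p(1-p)$. For $t\ge0$,

$$\psi''(t)=\cosh^2x/\cosh^2\{x+t/(2\sigma)\}\le1/\cosh^2t.$$

Thus in this case

$$\psi(t)\le\log\cosh t\le t^2/2-c\min\{t^2,t^4\},\qquad t\ge0. \tag{8}$$

**Lemma 7.1.** *Let $u/2\le v\le2u$ and fix $k$. For members of $\mathscr T$,*

$$P\{X_{a^1}>v,\dots,X_{a^k}>v\}\le\exp\Big\{k-kv^2/2+C\sum_{l<m}\omega(a^l,a^m)\Big\}, \tag{9}$$

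$$P\{X_a>v,\ X_{a'}>v\}\le\exp\{1-v^2/2-v^2\kappa^2/8\}\quad\text{if }\|a-a'\|>\kappa, \tag{10}$$

$$P\{X_a>v\}\ge cv^{-1}e^{-v^2/2}\quad\text{if }a\text{ is flat}. \tag{11}$$

*Proof.* Under either alternative of condition C, we have $\sum_i\psi(vt_i)\le v^2\|t\|^2/2+1$ when $t$ is a member of $\mathscr T$ or an average of two members. This follows from Taylor's theorem in the flat case and from (8) otherwise.

Chernoff's bound for $\sum_lX_{a^l}$ with parameter $v$, together with (7), gives (9). The same bound for $(X_a+X_{a'})/2$ gives (10), since $\|a+a'\|^2\le4-\kappa^2$.

For (11), tilt the distribution by $e^{vX_a}$. The normalising constant is $e^{v^2/2+o(1)}$. Under the tilt, $X_a$ has mean $v+O(L^{-1})$ and variance $1+o(1)$. The Berry–Esseen error is $O(L^{-2})$, so $(v,v+1/v]$ has tilted probability at least $c/v$. Undoing the tilt gives (11). □

Call a coordinate $i$ *heavy* for $a$ if $u|a_i|>\kappa$, and *light* otherwise. Flat vectors have no heavy coordinates. If $\sum_{\rm heavy}a_i^2>\kappa^3$, then (8) gives

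$$P\{X_a>v\}\le\exp\{-v^2/2-cL\kappa^5\}.$$

The probability that any such vector exceeds a critical level is negligible. We delete these vectors, keeping the original values of $N$ and $L$. From now on,

$$\sum_{\rm heavy}a_i^2\le\kappa^3,\quad\text{so each }a\text{ has at most }\kappa u^2\text{ heavy coordinates.} \tag{12}$$

Fix an ordering of $\mathscr T$ and put $B_a=\{a'\mid\langle a,a'\rangle\ge1/4\}$. Call $a$ a *peak* if it is the first maximiser of $X_{a'}$ over $B_a$. Distinct peaks have inner product less than $1/4$. An *exceedance* of $v$ is an $a$ with $X_a>v$. Let $\lambda(v)$ be the expected number of peaks that exceed $v$.

**Lemma 7.2.** *Let $v$ be critical, and use the graph of condition B for a fixed $b\ge10$.*

1. *Every member of $B_a$ is adjacent to $a$. In particular $|B_a|\le L^{C_0}$, where $C_0=C(10)$.*
2. *Each moment of the number of exceedances of $v$ is at most $L^{O(1)}$.*
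3. *Outside an event of negligible probability, the exceedances split into clusters of diameter at most $\kappa$. Members of different clusters are at graph distance greater than 3, and each cluster contains exactly one peak.*
4. *For a constant $C$ that does not depend on the critical sequence,*

$$L^{-C}Ne^{-v^2/2}\le\lambda(v)\le eNe^{-v^2/2}. \tag{13}$$

*Proof.* If $a'\in B_a$, the coordinates that are light for both vectors give

$$\omega(a,a')\ge L(1/4-2\kappa^{3/2})\ge L/5.$$

If the pair were not adjacent, it alone would violate condition B. This proves the first statement.

Call a $k$-tuple *free* if no two of its members are adjacent. Bounding a sum by its largest term gives, for $b\ge Ck^2$,

$$\sum_{\text{free tuples}}\Big[\exp\Big\{C\sum_{l<m}\omega(a^l,a^m)\Big\}-1\Big]\le k^2N^kL^{-b}. \tag{14}$$

By (9), the expected number of free $k$-tuples of exceedances is then $O((Ne^{-v^2/2})^k)$. The number of exceedances is at most $L^{C(b)}$ times the size of a largest free set of exceedances. The second statement follows.

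There are at most $NL^{3C(b)}$ pairs within graph distance 3. By (10), except with negligible probability, every such pair of exceedances satisfies $\|a-a'\|\le\kappa$. On the exceedances this relation is transitive, because vectors within distance $2\kappa$ are adjacent. This proves the third statement.

By the second statement and the Cauchy–Schwarz inequality, negligible events contribute negligibly to moments of counts of exceedances. We use this repeatedly. The upper bound in (13) follows from (9). The lower bound follows from (11) and condition A, since a cluster has at most $L^{C_0}$ members. □

**Lemma 7.3.** *For every critical sequence $v$ and every real $x$,*

$$\lambda(v+x/u)/\lambda(v)\to e^{-x}.$$

*Proof.* Let $R$ contain each index independently with probability $u^{-2}$. Form $\varepsilon'$ by replacing the coordinates of $\varepsilon$ in $R$ with independent copies. Then $(\varepsilon,\varepsilon',R)$ and $(\varepsilon',\varepsilon,R)$ have the same law. Write $x_a=u(X_a-v)$, and let $x_a'$ be the same quantity computed from $\varepsilon'$.

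For $\|a-a'\|\le\kappa$, let $t(a,a')$ be $a'-a$ restricted to the coordinates that are light for both. Outside an event of negligible probability, for all $a$ and all such pairs,

$$X_a\le u+1,\qquad\Big|\sum_{\rm light}a_i^2(\varepsilon_i^2-1)\Big|\le\kappa^{1/2},\qquad|\langle t(a,a'),\varepsilon\rangle|\le u\kappa^{1/2}. \tag{15}$$

The first bound follows from (9). By Hoeffding's inequality each of the others fails with probability at most $2e^{-cL/\kappa}$, which can be summed over all pairs.

*The motion of one peak.* Fix $D>0$. Condition on an $\varepsilon$ satisfying (15), and take $a$ with $x_a>-D-1$. By (12), the probability that $R$ contains a heavy coordinate of $a$ is at most $\kappa$.

The light coordinates contribute to $x_a'-x_a$ a sum of independent terms, each $O(\kappa)$. By (12), $|\sum_{\rm heavy}a_i\varepsilon_i|\le Cu\kappa^2$. The mean of the light contribution is therefore

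$$-u^{-1}\sum_{\rm light}a_i\varepsilon_i=-1+o(1).$$

Its variance is

$$\sum_{\rm light}a_i^2(1+\varepsilon_i^2)+O(u^{-2})=2+o(1).$$

So, uniformly in such $\varepsilon$ and $a$,

$$\text{the conditional law of }x_a'-x_a\text{ tends to }\mathscr N(-1,2). \tag{16}$$

In particular, a peak with $x_a>0$ has $x_a'>1$ with conditional probability at least $c$. Distinct such peaks lie in distinct clusters for $\varepsilon'$. Thus, for every critical sequence,

$$\lambda(v+1/u)\ge c\lambda(v). \tag{17}$$

Negligible errors have been absorbed here, as is permitted by (13).

*Matching the peaks.* Given (15), the variable $u\langle t(a,a'),\varepsilon'-\varepsilon\rangle$ has mean at most $\kappa^{1/2}$ in absolute value. Its variance is $O(\kappa^2)$ and its terms are $O(\kappa)$. By Bernstein's inequality,

$$u|\langle t(a,a'),\varepsilon'-\varepsilon\rangle|\le2\kappa^{1/2} \tag{18}$$

except with conditional probability $2\exp(-c\kappa^{-1/2})$. By Lemma 7.2 we may assume (18) simultaneously for all pairs within distance $\kappa$ having $x_a>-D-1$. We may also assume the cluster structure at level $v-(D+1)/u$ for both $\varepsilon$ and $\varepsilon'$.

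Match a peak $a$ of $\varepsilon$ with a peak $a'$ of $\varepsilon'$ when $\|a-a'\|\le\kappa$. A peak has at most one partner. Every peak, of either configuration, whose two heights lie in $[-D,D]$ has a partner of height at least $-D$.

Call a peak *spoilt* if $R$ contains one of its heavy coordinates. The set $R$ is independent of $\varepsilon$, and it is also independent of $\varepsilon'$. By (17), the expected number of spoilt peaks of height above $-D-1$ is therefore $o(\lambda(v))$.

If neither partner is spoilt, (18) gives

$$(x'_{a'}-x'_a)+(x_a-x_{a'})\le2\kappa^{1/2}.$$

Both brackets are non-negative, so both tend to zero. Hence, for a continuous function $g$ supported in $[-D,D]^2$,

$$E\sum_{a\text{ peak of }\varepsilon}g(x_a,x_a')=E\sum_{a\text{ peak of }\varepsilon'}g(x_a,x_a')+o(\lambda(v)). \tag{19}$$

*Reversibility.* By (17), the non-increasing functions $\lambda(v+x/u)/\lambda(v)$ are bounded at each $x$. Let $H$ be any subsequential limit in the sense of Helly, and let $Q=-dH$. Write $\chi$ for the $\mathscr N(-1,2)$ density.

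By (16), (19) and exchangeability, the measure $Q(dx)\chi(x'-x)\,dx'$ is symmetric in $(x,x')$. The positive function $e^{-x}\chi(x'-x)$ is also symmetric. Dividing by it shows that $e^xQ(dx)\,dx'$ is symmetric, so $e^xQ(dx)$ is a multiple of Lebesgue measure. Therefore

$$H(x)=1-\beta+\beta e^{-x}\quad\text{for some }\beta\in[0,1], \tag{20}$$

and convergence holds at every $x$.

It remains to exclude $\beta<1$. Put $\tau(v)=\lambda(v+1/u)/\lambda(v)$, and suppose that $\tau(v)\ge\tau_0\in(e^{-1},1)$ along a subsequence. By (13), for $k=O(\log L)$,

$$\lambda(v+k/u)/\lambda(v)\le L^Ce^{-k}.$$

So there is a first $k\ge1$ with $\tau(v+k/u)<\tau_0$, and $k=O(\log L)$.

Apply (20) to the critical sequence $v+(k-1)/u$. The resulting limit satisfies $H(1)\ge\tau_0\ge H(2)/H(1)$. But (20) implies $H(2)\ge H(1)^2$, with equality only for $\beta\in\{0,1\}$. This forces $\tau_0=H(1)\in\{1,e^{-1}\}$, a contradiction. □

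**Lemma 7.4.** *If $v$ is critical and $\lambda(v)\to\lambda_0\in(0,\infty)$, then there are levels $v'\in[v,v+1/L]$ with $P\{\max_aX_a\le v'\}\to e^{-\lambda_0}$.*

*Proof.* The measure $\sum_aP\{X_a\in\cdot\}$ gives mass at most $L^{O(1)}$ to $(v-2/L,\infty)$. By the Hardy–Littlewood maximal inequality we can choose $v'\in[v,v+1/L]$ so that

$$\sum_aP\{|X_a-v'|\le\eta\}\le L^{C_1}\eta\quad\text{for all }0<\eta\le1/L. \tag{21}$$

Let $I_a$ indicate that $a$ is the first member of $B_a$ to exceed $v'$. Then $W=\sum_aI_a$ vanishes exactly when there are no exceedances. Outside a negligible event, $W$ counts the clusters, so $EW\to\lambda_0$ by Lemma 7.3. We show that its $k$th factorial moment tends to $\lambda_0^k$ for each $k$. Take $b$ large, depending on $k$.

Tuples containing two members within graph distance 3 contribute negligibly to the factorial moment, by Lemma 7.2. They also contribute negligibly to the expansion of $(EW)^k$, since there are at most $N^{k-1}L^{O(1)}$ of them.

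For any other tuple, no member of $B_{a^l}$ is adjacent to a member of $B_{a^m}$ when $l\ne m$. Call the tuple *clean* if all these pairs have $\omega\le L^{-b/2}$. By condition B, at most $k^2N^kL^{2C_0-b/2}$ of these tuples are not clean. By (9) and (14), their contribution to both sums is $o(1)$ when $b$ is large.

Consider a clean tuple, and put $s^l=\sum_{a\in B_{a^l}}|a|$. Then $\langle s^l,s^m\rangle\le L^{2C_0-b/2}$ for $l\ne m$. Assign each coordinate $i$ to an $l$ that maximises $s^l_i$. For $a\in B_{a^l}$, let $\tilde X_a$ be the part of $X_a$ coming from the coordinates assigned to $l$.

The omitted coefficients have sum of squares at most $kL^{2C_0-b/2}$. Put $\eta=L^{C_0+1-b/4}$. By Hoeffding's inequality, all the differences $|X_a-\tilde X_a|$ are at most $\eta$, except with probability $O(e^{-cL^2})$.

The truncated sums belonging to different $l$ are independent. Off the exceptional event, those belonging to $l$ determine $I_{a^l}$, unless one of them is within $\eta$ of $v'$. In that case bound the indicator above by 1 and below by 0. With $\delta_a=\sum_{a'\in B_a}P\{|X_{a'}-v'|\le2\eta\}$, this gives

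$$\Big|E\prod_lI_{a^l}-\prod_lEI_{a^l}\Big|\le\prod_l(EI_{a^l}+\delta_{a^l})-\prod_lEI_{a^l}+O(e^{-cL^2}).$$

By (21), $\sum_a\delta_a\le2L^{C_0+C_1}\eta\to0$ for large $b$. The displayed errors therefore sum to $o(1)$. All factorial moments converge, so $W$ converges to a Poisson variable with mean $\lambda_0$. □

To finish, let $v_*=\inf\{v\mid\lambda(v)\le1\}$. It is critical by (13). Lemma 7.3 gives $\lambda(v_*+x/u)\to e^{-x}$ for every $x$. Lemma 7.4 and monotonicity then give

$$P\{\max_aX_a\le v_*+x/u\}\to\exp(-e^{-x}).$$

Theorem 2.1 follows with $\alpha=v_*^2/2$. □

### 7.2 Proof of Theorem 4.1

Order the observations and translate them so that 0 is a median. Let $a(\theta)$ be the unit vector in the direction of $(e^{\theta Z_i}-1)_{i\le n}$. At most half of its entries are positive and at most half are negative, so $\bar a^2\le1/2$.

Put $q_\theta=|a(\theta)|$. Its entries are proportional to $|Z_i|k(\theta Z_i)$, where $k(x)=(e^x-1)/x$. The curve $q_\theta$ extends continuously to $[-\infty,\infty]$.

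The function $xk'(x)/k(x)=x/(1-e^{-x})-1$ is increasing. Hence for $s<t$ the ratio $q_t(i)/q_s(i)$ is non-decreasing in $i$, ignoring indices with $Z_i=0$. Write $\rho(s,t)=\langle q_s,q_t\rangle$. For $r\le s\le t$ the Cauchy–Binet formula gives

$$\rho(r,s)\rho(s,t)-\rho(r,t)=\sum_{i<j}\begin{vmatrix}q_r(i)&q_r(j)\\q_s(i)&q_s(j)\end{vmatrix}\begin{vmatrix}q_s(i)&q_s(j)\\q_t(i)&q_t(j)\end{vmatrix}\ge0. \tag{22}$$

Starting from $t_0=-\infty$, let $t_j$ be the first $t>t_{j-1}$ with $\rho(t_{j-1},t)=0.99$, or $+\infty$ if there is none. By uniform continuity the construction stops at some $t_N=+\infty$. Let cell $j$ consist of the $a(\theta)$ with $\theta\in[t_{j-1},t_j]$.

By (22), a cell admits at most $C\delta^{-2}$ successive steps of length $\delta$ along the curve $q_\theta$. The signs of $a(\theta)$ change only at $\theta=0$. So each cell is covered by $C\delta^{-2}$ balls of radius $\delta$, which gives D1 and $K_n\le CN$.

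Take $\theta$ in cell $j$. By (22), $q_\theta$ is within distance $0.15$ of both endpoint vectors. Let $m$ be a median of the probability vector $q_\theta^2$. On $\{i\le m\}$, the norm of $q_\theta$ exceeds $0.7$, so that of $q_{t_j}$ exceeds $1/2$. The ratio $q_{t_j}/q_\theta$ is thus at least $1/2$ at some $i\le m$, and hence at every $i\ge m$. Similarly $q_{t_{j-1}}\ge q_\theta/2$ on $\{i\le m\}$.

We may therefore take $e_j=2(q_{t_{j-1}}+q_{t_j})$. By (22),

$$\langle e_j,e_k\rangle\le C(0.99)^{|j-k|}. \tag{23}$$

Suppose that $N\to\infty$. Joining $j$ and $k$ when $|j-k|\le L$ gives D2.

By (23), the Gram matrix of the $e_j$ has bounded norm, so $\sum_j\langle e_j,x\rangle^2\le C$ for every unit vector $x$. Apply this to $n^{-1/2}(1,\dots,1)$ and to the first and last coordinate vectors. For all but $CL^6$ values of $j$, the three inner products are at most $L^{-3}$. Since $a(\theta)$ is monotone in $i$, its largest absolute entry is its first or last. This proves D3 and E1, so Theorem 3.1 applies.

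If $K_n\to\infty$, then $N\to\infty$ and the first assertion follows. If $K_n$ is bounded, Theorem 3.1 shows that $N$ is bounded. The second assertion then follows from (3) and the entropy bound. □

### 7.3 Proof of Theorem 5.1

We use four published facts. In the first two, $\mathscr G$ is a subclass of a fixed VC subgraph class and has envelope $G$.

- For $k=1,2$, $0<\delta\le1/2$ and any probability measure $Q$, the class $\mathscr G$ is covered by $\delta^{-C}$ balls of radius $\delta\|G\|_{L^k(Q)}$ in $L^k(Q)$ (van der Vaart & Wellner, 1996, Theorem 2.6.7).
- The variable $Y=\sup_{\mathscr G}|\sum_i[g(Z_i)-Fg]|$ satisfies $EY\le C(nFG^2)^{1/2}$ (*ibid.*, Theorem 2.14.1).
- If $0\le g\le1$ and $nFg^2\le V$ on $\mathscr G$, then $P\{Y>EY+t\}\le\exp\{-ct^2/(V+EY+t)\}$. This is Talagrand's inequality (Boucheron *et al.*, 2013, chapter 12).
- A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $Ce^{-c|z|}$, with constants depending only on $d$ (Kim & Samworth, 2016, Theorem 2).

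**Lemma 7.5.** *For each log-concave density $g$ and $0<\delta\le1/2$ there is a log-concave density $g^\delta$ with the following property. Every log-concave density $\nu$ with $\int\nu\wedge g\ge\delta$ satisfies $\nu\le\delta^{-C}g^\delta$, where $C$ depends only on $d$.*

*Proof.* After an affine change of variables, $g$ has mean zero and identity covariance. Fix a direction. The marginals $\nu_1,g_1$ in that direction are log-concave and satisfy $\int\nu_1\wedge g_1\ge\delta$. Let $\nu_1$ have mean $m$ and standard deviation $\sigma$. The last fact above gives

$$\delta\le\int(\nu_1g_1)^{1/2}\le C\min\{\sigma^{1/2},\sigma^{-1/2}\}.$$

Chebyshev's inequality gives $\delta m^2\le4(1+\sigma^2)$. So $c\delta^2\le\sigma\le C\delta^{-2}$ and $|m|\le C\delta^{-5/2}$ in every direction. Applying the same fact to $\nu$ yields $\nu(z)\le C\delta^{-2d}\exp(-c\delta^3|z|)$. Normalise the right-hand side to obtain $g^\delta$. □

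Write $\mu=nF$. For $2\le r\le n/4$ put

$$\Phi_r=\{\phi=w^2\wedge1\mid w\in\mathscr W,\ r\le\mu\phi\le2r\}.$$

Let $\nu_\phi$ be the probability density proportional to $\phi f_0$. It is log-concave. Call $\phi=w^2\wedge1\in\Phi_r$ *mild* if $\mu\{w>1\}\le1/r$.

**Lemma 7.6.**

1. *For each non-zero $w\in\mathscr W$, some $\phi\in\Phi_r$ either has the form $(tw)^2\wedge1$ or equals 1 on $\{w>0\}$.*
2. *For each $\phi\in\Phi_r$ there is a mild $\phi'\in\Phi_r$ with $\mu(\phi\wedge\phi')\ge1/r$.*

*Proof.* Let $w$ be a multiple of $\varphi\circ h$, and put $x_0=\sup\{x\mid\varphi(x)>0\}$. For a real $x\le x_0$ with $\{h\le x\}$ non-empty, define

$$w^{(s)}=\varphi(sh)/\varphi(sx),\qquad m(s)=\mu\big((w^{(s)})^2\wedge1\big),\qquad0<s<1.$$

Then $w^{(s)}\in\mathscr W$. It is at least 1 on $\{h\le x\}$ and at most 1 on $\{h\ge x\}$.

The only possible discontinuity of $\varphi$ is at $x_0$. Level sets of a convex function above its infimum are Lebesgue null. Hence $m$ is continuous, and $m(0+)=n$.

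For the first assertion, a suitable multiple $tw$ works if $\mu\{w>0\}>r$. Otherwise $x_0$ is finite, and we take $x=x_0$. Then $m(1-)=\mu\{w>0\}\le r$, so some $s$ has $m(s)=2r$.

For the second, let $\phi=w^2\wedge1$ be not mild. Choose $x$ with

$$\mu\{h<x\}\le1/r\le\mu\{h\le x\}.$$

Then $\varphi(x)>0$, $\phi=1$ on $\{h\le x\}$, and $w^{(1)}\le w$. So $m(1-)=m(1)\le2r$, and some $s\in(0,1]$ has $m(s)\in[r,2r]$. The function $\phi'=(w^{(s)})^2\wedge1$ has the required properties. □

**The cells.** The functions $t(w^2\wedge1)$, $t>0$, form a VC subgraph class. The first published fact, with $Q=f_0\,dz$, therefore has the following consequence:

$$\begin{gathered}\text{a set of densities }\nu_\phi\text{ with pairwise }L^1\text{ distances above }1,\\ \text{all dominated by a function of integral }A\ge2,\text{ has at most }A^C\text{ members.}\end{gathered} \tag{24}$$

Let $\nu_1,\dots,\nu_{N(r)}$ be a largest such separated set arising from $\Phi_r$. By (24), $N(r)\le n^C$. Every $\nu_\phi$ with $\phi\in\Phi_r$ satisfies $\int\nu_\phi\wedge\nu_j\ge1/2$ for some $j$.

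Let $g_j$ be the density given by Lemma 7.5 for $\nu_j$ and $\delta=1/2$. For such $\phi$ and $j$,

$$\nu_\phi\le Cg_j,\qquad\phi\le G_j:=\min\{1,Crg_j/(nf)\},\qquad\mu G_j\le Cr. \tag{25}$$

By Lemma 7.5 and (24), for every log-concave density $g$ and $0<\delta\le1/2$,

$$\#\Big\{j\ \Big|\ \int g_j\wedge g\ge\delta\Big\}\le\delta^{-C}. \tag{26}$$

We now choose $r$. For fixed $r$, we have $N(r)\to\infty$. Indeed, by F4 there are arbitrarily many weights whose normalised densities $w^2f_0$ are nearly mutually singular. Each of these is the $L^1$ limit, as $n\to\infty$, of the corresponding $\nu_\phi$.

Also $N(r/2)\le CN(r)$ for $r\ge4$. To see this, note that the construction in Lemma 7.6(1) dominates each member of $\Phi_{r/2}$ by one of $\Phi_r$, and apply (25) and (24).

Let $r\ge2$ be the smallest power of two with $r\ge\{\log N(r)\}^7$. Write $N=N(r)$ and $L=\log N$. The preceding bounds show that

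$$N\to\infty,\qquad L=O(\log n),\qquad L^7\le r\le CL^7.$$

Apply the second and third published facts to the functions $\phi\in\Phi_r$ with envelope $G_j$, and apply Bernstein's inequality to $G_j$ itself. With probability at least $1-2Ne^{-cr}$,

$$\sum_iG_j(Z_i)\le Cr\ \text{ for all }j,\qquad\sum_i\phi(Z_i)\ge r/2\ \text{ for all }\phi\in\Phi_r. \tag{27}$$

Let $a(w)$ be the unit vector in the direction of $(w(Z_i))_{i\le n}$. On the event (27), the function $\phi$ from Lemma 7.6(1) satisfies $a_i(w)^2\le\phi(Z_i)$ for every $i$.

Put $e_j=(G_j(Z_i)^{1/2})_{i\le n}$. Let $\mathscr A_j$ consist of the vectors $a(w)\le e_j$ for which (4) holds. These cells cover the whole index set.

**Verification of D and E.** The first published fact and (27) give D1.

For D2, join $j$ and $k$ if $\int g_j\wedge g_k\ge\delta$, where $\delta$ is a negative power of $L$. By (26), the degrees are $L^{O(1)}$. A non-adjacent pair satisfies $\int(g_jg_k)^{1/2}\le(2\delta)^{1/2}$. Since $\omega(e_j,e_k)$ is a sum of independent terms in $[0,1]$,

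$$Ee^{b\omega(e_j,e_k)}\le\exp\{e^bL\,\mu(G_jG_k)^{1/2}\}\le\exp\{Ce^bLr\delta^{1/2}\}.$$

Choose $\delta$ to make this at most $1+L^{-b-1}$. By Markov's inequality, the bound in condition B then holds with probability at least $1-1/L$.

For D3, use (26) with $g=f_0$ and $\delta=L^{-15}$. For all but $L^C$ values of $j$,

$$\mu G_j^{1/2}\le C(nr\delta)^{1/2}\le Cn^{1/2}L^{-4}.$$

By Bernstein's inequality, with probability tending to one, $\sum_iG_j(Z_i)^{1/2}\le2\mu G_j^{1/2}+CL$ for every $j$. As $L=O(\log n)$, this and (4) give D3.

For E2, Lemma 7.6(2) gives for each $j$ a mild $\phi'$ with $\int\nu_j\wedge\nu_{\phi'}\ge c/r^2$. Let $k$ be an index associated with $\phi'$ in (25). Then $\int g_j\wedge g_k\ge c/r^2$. By (26), at least $NL^{-C}$ different indices $k$ arise in this way.

Choose one mild $\phi'=w^2\wedge1$ for each such $k$. The probability that $w(Z_i)>1$ for some $i$ is at most $1/r$. So with probability at least $1-2/r$, at least half of the chosen weights are at most 1 on the whole sample. By (27), these weights satisfy

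$$a(w)\le e_k,\qquad\max_ia_i(w)\le(2/r)^{1/2}\le L^{-3}.$$

Outside the exceptional cells of D3 they also satisfy (4). This proves E2.

It is enough to consider integer $b$ in condition B. Every subsequence therefore has a further subsequence along which, almost surely, each of the required bounds eventually holds. Theorem 3.1 completes the proof. It also shows that

$$\alpha_n=\log N(r)+O_p(\log\log N(r)). \tag{28}$$

□

### 7.4 Proof of Theorem 4.2

Take $\varphi(x)=e^{-x}$ and let $\mathscr H$ be the class of linear functions. Conditions F1–F3 are immediate. Condition F4 follows from subsection 6.1, applied to a marginal of $f_0$. It remains to remove the restriction (4).

Let $m_n$ be the pooled emgf. Since $\log m_n$ is convex, $m_n(\theta)^2/m_n(2\theta)$ is non-increasing along rays from the origin. For a small fixed $\delta$, this ratio converges almost surely and uniformly on $|\theta|=\delta$ to a continuous function that is less than one. So for some $\gamma<1$, eventually every $w_\theta$ with $|\theta|\ge\delta$ satisfies (4).

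For $\theta=t\xi$ with $0<t\le\delta$ and $|\xi|=1$, replace $w_\theta$ by $(e^{t\xi\cdot z}-1)/t$. These functions extend to $t=0$. They are Lipschitz in $(t,\xi)$ with constant $C(1+|z|^2)e^{\delta|z|}$, which belongs to $L^2(F)$ for small $\delta$. Their sample variances converge uniformly to a positive continuous function.

The associated vectors $a^\circ$ are therefore the image of a fixed compact set of dimension $d$, under maps whose Lipschitz constants are almost surely eventually bounded. They add $O(1)$ to $K_n$. By (3) and the entropy bound, their maximum is $O_p(1)$. The theorem now follows from Theorem 5.1, and (28) remains valid. □

### 7.5 Proof of (5) and (6)

We use (28). By (24), if every $\nu_\phi$ is dominated by one of $J$ functions with bounded integrals, then $N(r)\le CJ$. Recall that $\log r=O(\log\log n)$.

*Normal data.* By affine invariance we may take $F$ to be standard normal. Put $\ell=(2\log n)^{1/2}$. A non-constant $\phi$ has the form $\min\{1,e^{t(\xi\cdot z-s)}\}$ with $t>0$ and $|\xi|=1$. The bound $\mu\phi\le2r$ forces $s\ge\ell-C(\log\ell)/\ell$.

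If $t\le s+1$, then $\nu_\phi$ is at most a constant times the $\mathscr N(t\xi,I)$ density. Also $r\le ne^{t^2/2-ts}$ gives $t\le\ell+2$. So $O(\ell^d)$ dominating functions suffice in this case.

If $t>s+1$, put $\tau=\min\{t-s,s\}$. Then $\mu\phi$ has order $ne^{-s^2/2}/\tau$, so $|s-\ell|\le C(\log\ell)/\ell$. With $z_\perp$ the component of $z$ orthogonal to $\xi$,

$$\nu_\phi(z)\le C\tau\exp\{-\tau|\xi\cdot z-s|-|z_\perp|^2/2\}.$$

Rounding $\tau$ to a power of two, and $s$ and $\xi$ to within $1/\ell$, changes only the constants in this bound. So $O(\ell^{d-1}\log^2\ell)$ functions suffice in this case.

Conversely, for $t\le\ell/2$ the density $\nu_\phi$ is within $o(1)$ in $L^1$ of the $\mathscr N(t\xi,I)$ density. Hence $N(r)$ has order $\ell^d$, which gives (5).

*The unit ball.* Write $y=1-\xi\cdot z$ and $\phi=\min\{1,e^{-t(y-s)}\}$. Put $\tau=\min\{1,s_++1/t\}$. Comparison with the cap $\{y\le\tau\}$ gives, on the ball,

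$$\nu_\phi\le C\tau^{-(d+1)/2}e^{-y/\tau},\qquad r\le Cn\tau^{(d+1)/2}.$$

Round $\tau$ to a power of two and $\xi$ to within $\tau^{1/2}$. For each value of $\tau$ this leaves $O(\tau^{-(d-1)/2})$ dominating functions. Summing over $\tau$ gives $N(r)\le C(n/r)^{(d-1)/(d+1)}$.

Letting $t\to\infty$ and using disjoint caps of $\mu$-mass $3r/2$ gives a lower bound of the same order. This proves (6). □
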